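# Sharp End-to-End Weight Bounds for Damped Online Learning in Deep Neural Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Active damping, also called leakage or weight decay, is the standard means of confining the weights of a network that learns from a stream. A recent analysis of Online Active Learning (**OAL**) argues that it stabilizes all layers in the same way, whatever the depth. This paper determines how much it can guarantee. Let $n$ be the depth and $\rho$ the ratio of learning gain to damping. For tanh, logistic and softplus networks with bounded labels, the continuous-time gradient law is ultimately bounded from every initial state, without projection or excitation. However, the worst-case size of the first layer is of order $\rho^{\frac12(3/2)^{n-1}}$. For tanh and logistic networks whose widths decrease linearly, the upper and lower bounds differ only by a depth-independent rescaling of $\rho$. The growth is therefore doubly exponential in depth at fixed gains. The lower bound uses exact labels, persistent excitation and a sign-definite Jacobian. Nondegenerate local minima of the regularized loss attain the same exponent. For general activations with slopes in $[1,3]$, boundedness itself fails: three layers can diverge, and four layers can escape to infinity in finite time under any damping.

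## 1 Introduction

A network that keeps learning after deployment has no fixed loss whose decrease would confine its weights. The usual safeguard is a damping term that pulls every weight towards zero. To certify such a system, one must know whether this term bounds the weights for every admissible stream, and how large the bound is.

For linearly parameterized models, damping is the classical $\sigma$-modification [1]. A related modification yields ultimate bounds for controllers with one hidden layer [2]. For deeper networks, boundedness is commonly enforced by an additional mechanism. Patil et al. project the weights onto a ball [3]. Lovas et al. observe that a quadratic penalty need not make the loss dissipative, and use a penalty of higher order [4]. Léger et al. observe divergence in deep test-time memories with forgetting, and prove a bound when the size of every update is capped [5]. Homogeneous activations such as ReLU are an exception, because the balancing identity of Du, Hu and Lee ties all layer norms together [6]. None of these results determines the worst-case bound of the plain damped law for smooth deep networks.

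Shen et al. [7] analyse this law as the basis of **OAL**. They assume strictly monotonic activations, sign-definite Jacobians and persistent excitation. From the isomorphism between layers, they conclude that the parameters converge to their ideal value $\theta^*$ at any depth. Their error equation omits the constant term that damping contributes at $\theta^*$, so a nonzero $\theta^*$ is not an equilibrium. This bias is familiar from the $\sigma$-modification. The substantial question is whether their conclusion survives as an ultimate bound that scales well with depth.

This paper shows that it does not, and finds the correct scaling. In the worst case, the squared norm of a layer is about $\rho$ times the product of the norms of all later layers. The layer lying $k$ steps before the output therefore has size about $\rho^{\gamma_k}$, where

$$
\gamma_k=\tfrac12\left(\tfrac32\right)^k,\qquad 2\gamma_k=1+\gamma_0+\dots+\gamma_{k-1}. \tag{1}
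$$

The lower bound treats correctly labelled inputs as controls. That viewpoint comes from work on adversarial training data [8, 9]. The main new ingredient is a quantitative description of the forces that such inputs can exert on all layers at once.

Section 2 fixes the model and its energy balance. Section 3 proves the upper bound and the matching lower bound, and then locates the depth at which damping fails for general monotonic activations.

## 2 Principle of Damped Online Learning

### 2.1 Layered model and learning law

The network has depth $n\ge2$ and widths $m_0,\dots,m_n$, with $m_n=1$. It is defined by

$$
y_0=x,\qquad z_i=W_iy_{i-1}+b_i,\qquad y_i=g_i(z_i)\ \ (i<n),\qquad F(\theta,x)=z_n .
$$

The activations are smooth and act entrywise. Write $\theta_i=(W_i,b_i)$, and let $p$ be the total number of parameters. Unless stated otherwise, the results hold both with trainable biases and with $b_i\equiv0$, as in [7]. Euclidean and Frobenius norms are written $|\cdot|$, the operator norm is $\|\cdot\|$, and $\odot$ is the entrywise product.

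A *stream* consists of a measurable, locally bounded input $x(t)$ and a measurable label $Y(t)\in[-1,1]$. The learning law is

$$
\dot\theta=-\kappa\theta+\lambda\,e\,\nabla_\theta F,\qquad e=Y-F,\qquad \rho=\lambda/\kappa, \tag{2}
$$

with $\lambda,\kappa>0$. The vector $e\nabla_\theta F$ is called the *force*.

The Jacobian is *sign-definite* on a set of pairs $(\theta,x)$ if each entry of $\nabla_\theta F$ has a fixed strict sign there. A stream is *persistently exciting* (PE) along a trajectory if, for some $T,\alpha>0$,

$$
\int_t^{t+T}\nabla_\theta F\,\nabla_\theta F^{\mathsf T}\,dt'\succeq\alpha I\qquad\text{for all }t\ge0 .
$$

Along a bounded trajectory with bounded inputs, this implies that every node regressor $y_{i-1}$ is PE, which is the condition used in [7].

### 2.2 Layer-wise energy balance

Put $\delta_i=\partial F/\partial z_i$ and $q_i=\langle\theta_i,\nabla_{\theta_i}F\rangle=\delta_i\cdot z_i$. Then

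$$
\tfrac12\tfrac{d}{dt}|\theta_i|^2=-\kappa|\theta_i|^2+\lambda e q_i . \tag{3}
$$

For the output layer, $q_n=F$ and

$$
eF=e(Y-e)\le|e|-e^2\le\tfrac14 . \tag{4}
$$

Hence $\theta_n$ is bounded, and $\limsup_{t\to\infty}|\theta_n|^2\le\rho/4$ along any global solution.

The backpropagation formula $\delta_i=g_i'(z_i)\odot W_{i+1}^{\mathsf T}\delta_{i+1}$ gives

$$
q_i-q_{i+1}=(W_{i+1}^{\mathsf T}\delta_{i+1})\cdot\bigl(z_i\odot g_i'(z_i)-g_i(z_i)\bigr)-\delta_{i+1}\cdot b_{i+1}. \tag{5}
$$

For homogeneous activations without biases, the right side vanishes. This is the balancing identity of [6], and it gives every layer the ultimate bound $\sqrt\rho/2$. For other activations, the defect $zg'(z)-g(z)$ is amplified by all later layers.

## 3 Proof of the Ultimate Bounds

### 3.1 End-to-end boundedness

#### Root of the problem with depth

A scalar example exhibits the mechanism. Take all widths equal to one, no biases, and $g(z)=\tanh(z-1)$. The constant label $Y=1$ is produced by a teacher with $w^*_{n-1}=0$ and $w_n^*=-1/\tanh1$.

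On the region where all $w_i\ge4$, define the input $x=y_0$ by the backward recursion

$$
z_n=\tfrac12,\qquad y_i=z_{i+1}/w_{i+1},\qquad z_i=1+\operatorname{artanh}y_i .
$$

By induction, $0<y_i\le\frac12$, $1<z_i<2$ and $g'(z_i)\ge\frac34$ for $i<n$. This input gives $F=e=\frac12$, so Eqn (3) yields

$$
\tfrac12\tfrac d{dt}w_i^2\ge-\kappa w_i^2+\tfrac\lambda4\prod_{j>i}\tfrac34w_j .
$$

For $\rho>64$ the region is forward invariant. The closed loop generates a smooth stream, and the solution is global by the theorem below. The numbers $v_k=\frac34\liminf w_{n-k}$ satisfy $v_k^2\ge(\rho/8)\,v_0\cdots v_{k-1}$. By Eqn (1),

$$
\liminf_{t\to\infty}w_{n-k}\ge(\rho/8)^{\gamma_k}.
$$

With twenty layers, $\rho=800$ and all weights initially equal to $4$, the first weight eventually exceeds $10^{2216}$.

#### Cascade energy analysis

Assume that, for some $L\ge1$, $a\ge1$ and $a'\ge0$,

$$
|g_i'(z)|\le L,\qquad |zg_i'(z)-g_i(z)|\le L,\qquad m_{n-k}\le a+a'k\quad(1\le k<n). \tag{6}
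$$

The tanh, logistic and softplus functions satisfy the first two conditions with $L=1$. Summing Eqn (5) gives

$$
|q_i-F|\le\sum_{l=i}^{n-1}2\sqrt{m_l}\prod_{j>l}L|\theta_j| . \tag{7}
$$

**Borrowed dissipation.** Suppose the right side of Eqn (7) is at most $\Delta$ on a time interval, where $\Delta\ge1$. Define

$$
\mathcal L_i=|\theta_i|^2+(\Delta-1)|\theta_n|^2 .
$$

The second term lets layer $i$ use the dissipation $-e^2$ of the output layer. By Eqns (3) and (4),

$$
\tfrac12\dot{\mathcal L}_i=-\kappa\mathcal L_i+\lambda\bigl(\Delta\,eF+e(q_i-F)\bigr)
\le-\kappa\mathcal L_i+\lambda\Delta(2|e|-e^2)\le-\kappa\mathcal L_i+\lambda\Delta . \tag{8}
$$

The bound in Eqn (7) involves only later layers. Downward induction on $i$ therefore bounds every layer on the maximal interval of existence, so the solution is global.

**Solution of the recursion.** Let $\rho\ge1$ and $r_k=2L\max(1,\limsup|\theta_{n-k}|)$. For $i=n-k$, the upper limit of the right side of Eqn (7) is at most

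$$
2\sqrt{a+a'k}\,\sum_{l=1}^k2^{-l}r_0\cdots r_{l-1}\le2\sqrt{a+a'k}\;r_0\cdots r_{k-1}.
$$

Put $c_k=\log(8L^2\rho\sqrt{a+a'k})$. Eqn (8) gives $2\log r_k\le c_k+\sum_{j<k}\log r_j$, and Eqn (4) gives the same for $k=0$. By induction,

$$
\log r_k\le\gamma_k\Bigl[(\tfrac23)^kc_k+\tfrac13\sum_{j<k}(\tfrac23)^jc_j\Bigr]\le\gamma_k\sum_{j\ge0}\tfrac13(\tfrac23)^jc_j\le\gamma_kc_2 .
$$

The second inequality holds because $c_j$ is nondecreasing. The third is Jensen's inequality, since $c_j$ is concave in $j$ and the geometric weights have mean $2$. This proves the following theorem.

**Theorem (Cascaded Ultimate Bound).** *Under Eqn (6), every solution of Eqn (2) is global and bounded, for every stream and every initial state. If $\rho\ge1$, then*

$$
\limsup_{t\to\infty}|\theta_i(t)|\le\bigl(8L^2\sqrt{a+2a'}\;\rho\bigr)^{\gamma_{n-i}},\qquad 1\le i\le n .
$$

The estimates hold separately for each sample. They therefore also apply when the force is averaged over a batch.

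### 3.2 End-to-end lower bound

The scalar example relies on an activation that vanishes at a nonzero point. The standard activations require a construction in which the forces of many inputs cancel in all unwanted directions.

#### Architecture and operating domain

Let every hidden activation be the same function $g$, either tanh, logistic or softplus. Then $g'=Q\circ g$, where $Q(y)$ is respectively

$$
1-y^2,\qquad y(1-y),\qquad 1-e^{-y}.
$$

Let $h=g^{-1}$, and fix $H\ge2$ bounding $|h|,|h'|,|Q|,|Q'|$ on $[\frac18,\frac78]$. The widths are

$$
m_i=2(n-i)+1 .
$$

The labels are $Y=f(x)$, where $f:[0,1]^{m_0}\to[-1,1]$ is any $1$-Lipschitz function with

$$
|f(\tfrac34\mathbf 1)-f(\tfrac14\mathbf 1)|\ge\omega>0 . \tag{9}
$$

Let $\mathcal D$ be the set of pairs $(\theta,x)$ such that $x\in(0,1)^{m_0}$, all hidden outputs are positive, and $(-1)^{k+l}(W_i)_{kl}>0$ for all $i,k,l$. On this open set, the $k$-th entry of $\delta_i$ has sign $(-1)^{k-1}$. The Jacobian is therefore sign-definite on $\mathcal D$. For logistic and softplus networks, positivity of the hidden outputs is automatic.

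The target $f$ can be a teacher with the same architecture. Indeed,

$$
\frac{g(\epsilon u)-g(-\epsilon u)}{2\epsilon g'(0)}\longrightarrow u\quad\text{in }C^1\text{ on compact sets as }\epsilon\to0 .
$$

Two neurons per hidden layer can thus approximate half the first input coordinate. This gives Eqn (9) with $\omega=\frac18$ at every depth. The nonzero weights of this teacher have the sign pattern of $\mathcal D$, and a small perturbation makes all the signs strict.

#### Rigidity of a single layer

For $m\ge3$, let $A$ be the $(m-2)\times m$ second-difference matrix,

$$
(Ay)(k)=y(k)-2y(k+1)+y(k+2).
$$

It satisfies $\|A\|\le4$. Double summation gives a right inverse of norm at most $m^2$, so the pseudoinverse satisfies $\|A^+\|\le m^2$. The kernel of $A$ is the plane of arithmetic progressions. Put $P=I-A^+A$ and $\Xi_m=\ker A\cap[\frac14,\frac34]^m$.

**P1: Single-layer inequality.** *There is $\Gamma(m)\ge1$ with the following property. For $B=BP\in\mathbb R^{(m-2)\times m}$, $v\in\mathbb R^{m-2}$, $C\in\mathbb R^{m\times m}$ and $u\in\mathbb R^m$, the function*

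$$
Z(\xi)=B\xi+v+A\bigl[Q(\xi)\odot(Ch(\xi)+u)\bigr]
$$

*satisfies*

$$
|B|+|v|+|C|+|u|\le\Gamma(m)\max_{\Xi_m}|Z| .
$$

*For tanh and logistic activations, one can take $\Gamma(m)\le\exp(m^{O(1)})$.*

**Injectivity.** By equivalence of norms, the first claim follows if $Z\equiv0$ forces all coefficients to vanish. Parameterize the kernel by $\xi(l)=\frac12+\zeta+l\tau$, and suppose that $Z=0$ near $(\zeta,\tau)=(0,0)$.

First observe that

$$
A[Q(\xi)\odot w]\ \text{ is affine in }(\zeta,\tau)\quad\Longrightarrow\quad w=0 . \tag{10}
$$

Indeed, each entry of this vector has three terms, and $\partial_\tau-l\partial_\zeta$ annihilates functions of $\xi(l)$. Applying two such operators isolates a nonzero multiple of $w(j)Q''(\xi(j))$, for any one of the three indices $j$. Since $Q''$ does not vanish, $w(j)=0$.

Now fix a small real $\tau\ne0$. As a function of complex $\zeta$, $h(\xi(l))$ is a primitive of the meromorphic function $1/Q(\xi(l))$. The zeros of $Q$ are simple and at mutual distance at least one. Hence the poles belonging to different indices $l$ are distinct.

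Continue the identity $Z=0$ along a loop that encloses one pole for index $l$ and no other pole. This adds a nonzero constant to $h(\xi(l))$ and changes nothing else. Therefore $A[Q(\xi)\odot C_{\cdot l}]=0$, and Eqn (10) gives $C=0$. A second use of Eqn (10) gives $u=0$. Finally, $B\xi+v$ vanishes on an open subset of $\ker A$, so $B=0$ and $v=0$.

**Size of the constant.** Let $g$ be tanh or logistic, so that $Q$ is quadratic. Replace $h$ by $h-h(\frac12)$, absorbing the difference in $u$. Write $B\xi+v=\beta_0+\beta_1\zeta+\beta_2\tau$. The new coefficient vector $\mathbf c=(C,u,\beta_0,\beta_1,\beta_2)$ has the same norm as the old one up to a factor $m^{O(1)}$.

On a line through the origin of the $(\zeta,\tau)$-plane, each entry of $Z$ has the form $\pi_0+\sum_l\pi_l\,h(\xi(l))$. Here the $\pi_l$ are polynomials of degree at most two in the line parameter. The third derivative of this entry, multiplied by $\prod_lQ(\xi(l))^3$, is a polynomial of degree at most $6m-2$.

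Put $D=6m+1$. If the Taylor polynomial $T_DZ$ of degree $D$ vanishes, that third derivative vanishes to order $6m-1$ and hence identically. Then $Z$ vanishes on every such line near the origin. Thus $\mathbf c\mapsto T_DZ$ is injective.

For tanh and logistic activations, $h(\frac12+w)-h(\frac12)$ equals, respectively,

$$
\tfrac12\log\frac{1+2w/3}{1-2w},\qquad \log\frac{1+2w}{1-2w}.
$$

The matrix of $\mathbf c\mapsto T_DZ$ is therefore rational, with common denominator $8\cdot3^DD!$ and entries at most $\exp(m^{O(1)})$ in absolute value. It has $O(m^2)$ columns. Cramer's rule, applied to a nonsingular square submatrix, shows that some coefficient of $T_DZ$ has absolute value at least $\exp(-m^{O(1)})|\mathbf c|$.

Consider the square $|\zeta|,|\tau|\le\epsilon$, with $\epsilon\le1/(16m)$. Lagrange interpolation on a $(D+1)\times(D+1)$ grid gives

$$
\max|T_DZ|\ge\epsilon^D\exp(-m^K)|\mathbf c|
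$$

for an absolute constant $K\ge2$. Cauchy's estimates on the polydisc of radius $1/(8m)$ give

$$
|Z-T_DZ|\le\epsilon^{D+1}\exp(m^K)|\mathbf c|,
$$

after enlarging $K$. Taking $\epsilon=\frac12\exp(-2m^K)$ completes the proof of **P1**.

#### Forces available in the cascade

Let $A_i$ be the $m_i\times m_{i-1}$ second-difference matrix, with kernel projection $P_i$. For $s=(s_1,\dots,s_n)$, define $\theta(s)$ by

$$
W_i=s_iA_i,\qquad b_i=0,\qquad\text{and put}\qquad M_i=\prod_{j>i}s_j .
$$

Write $\Gamma_i=\Gamma(m_{i-1})$ and $\Pi_i=\Gamma_i\cdots\Gamma_n$, with $\Pi_{n+1}=1$. Set

$$
\eta=\frac1{4(1+4\Gamma(3)/\omega)}\le\frac1{12}.
$$

Choose any numbers $S_k$ such that

$$
S_k\ge2H^2(8H)^{k+1}m_{i-1}^4\,\Pi_i/\eta^2,\qquad k=n-i . \tag{11}
$$

The right side depends on $k$ but not on $n$.

**P2: Cascade inequality.** *Suppose $s_i\ge S_{n-i}$ for all $i$. There is a compact set $X(s)$ of inputs, on which all entries of $y_0,\dots,y_{n-1}$ lie in $[\frac18,\frac78]$, such that the convex hull of their forces at $\theta(s)$ contains every vector $G=(G_1,\dots,G_n)$ with*

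$$
|G_i|\le\frac{M_i}{S_{n-i}\,s_i^2}\,|W_i|\qquad(1\le i\le n). \tag{12}
$$

**Choice of inputs.** Choose $\xi_i\in\Xi_{m_i}$ for $0\le i<n$, and $z_n\in[-2,2]$. Define backwards

$$
y_{i-1}=\xi_{i-1}+A_i^+z_i/s_i,\qquad z_{i-1}=h(y_{i-1}).
$$

Inductively, $|z_i|\le H\sqrt{m_i}$ and

$$
|y_{i-1}-\xi_{i-1}|\le d_i:=Hm_{i-1}^3/s_i\le\eta .
$$

The recursion is therefore well defined. On the input $x=y_0$, the network $\theta(s)$ has exactly these internal values. Let $X(s)$ be the set of all inputs so obtained.

**Directional derivatives.** Fix a parameter direction $V$, with blocks $V_i=(U_i,v_i)$ for the weights and biases. Put $B_i=U_iP_i$ and $C_i=U_iA_i^+/s_i$. Differentiating the network at a fixed input gives $\partial_Vz_i=C_iz_i+u_i$, where $u_1=B_1\xi_0+v_1$ and

$$
u_i=B_i\xi_{i-1}+v_i+s_iA_i\bigl[Q(y_{i-1})\odot(C_{i-1}h(y_{i-1})+u_{i-1})\bigr].
$$

Define $\bar u_i$ by the same recursion, with each $y_{i-1}$ replaced by $\xi_{i-1}$. It depends only on $\xi_0,\dots,\xi_{i-1}$. Put $N_i=|C_i|+\max|\bar u_i|$ and $N_0=0$.

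Apply **P1** in the variable $\xi_{i-1}$, and then maximize over the earlier variables. This gives

$$
|B_i|+|v_i|+|C_i|+s_iN_{i-1}\le\Gamma_iN_i .
$$

Since $U_i=B_i+s_iC_iA_i$, it follows that

$$
M_iN_i\le\Pi_{i+1}N_n,\qquad |V_i|\le4s_i\Pi_iN_n/M_i . \tag{13}
$$

**Replacement error.** Let $E_i=\max|u_i-\bar u_i|$, so that $E_1=0$. Subtracting the two recursions gives

$$
E_i\le4Hs_i\bigl(E_{i-1}+2H\sqrt{m_{i-1}}\,d_iN_{i-1}\bigr).
$$

By Eqns (11) and (13),

$$
M_iE_i\le4H\bigl(M_{i-1}E_{i-1}+(8H)^{-(n-i+1)}\eta^2N_n\bigr).
$$

Summing the resulting geometric series yields

$$
M_iE_i\le\eta N_n\qquad(1\le i\le n). \tag{14}
$$

**Exact labels.** Put $\Psi=C_nf(\xi_0)+\bar u_n$. Apply **P1** to $\Psi$ in the variable $\xi_{n-1}$, with constant term $v_n+C_nf(\xi_0)$. This gives

$$
|v_n+C_nf(\xi_0)|\le\Gamma(3)\max|\Psi|\qquad\text{for every }\xi_0 .
$$

By Eqn (9), $|C_n|\le2\Gamma(3)\max|\Psi|/\omega$. Also $N_n\le\max|\Psi|+2|C_n|$. Hence $\max|\Psi|\ge4\eta N_n$.

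Fix $\xi_0,\dots,\xi_{n-1}$ attaining this maximum. By the intermediate value theorem, $z_n$ can be chosen to give any prescribed error $e=f(x)-z_n\in[-\eta,\eta]$. Then $|z_n-f(\xi_0)|\le2\eta$, so Eqn (14) gives $|\partial_VF-\Psi|\le3\eta N_n$. Choosing $e=\pm\eta$ with the sign of $\Psi$, and then $e=0$, proves

$$
\max_{X(s)}e\,\partial_VF\ge\eta^2N_n,\qquad \max_{X(s)\cap\{e=0\}}|\partial_VF|\ge\eta N_n . \tag{15}
$$

Finally, $|W_i|=s_i\sqrt{6m_i}$. If $G$ satisfies Eqn (12), then Eqns (11) and (13) give

$$
\langle G,V\rangle\le\sum_i\frac{4\sqrt{6m_i}\,\Pi_i}{S_{n-i}}N_n\le\eta^2N_n .
$$

By Eqn (15), no direction $V$ separates $G$ from the compact convex hull of the forces. This proves **P2**.

#### Realization by a stream

A stream presents one input at a time. The next statement converts convex combinations into a stream, by the extremal aiming rule of Krasovskii and Subbotin [10].

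**P3: Tracking.** *Let $\Phi(\theta,x)$ be smooth in $\theta$, and let $\mathcal O$ be an open set of pairs $(\theta,x)$. Let $\bar\theta$ be a continuous, piecewise $C^1$ curve on $[0,T)$, where $T\le\infty$. Suppose its one-sided velocities always lie in the interior of*

$$
\operatorname{conv}\{\Phi(\bar\theta(t),x):(\bar\theta(t),x)\in\mathcal O\}.
$$

*Then some piecewise constant input gives a solution of $\dot\theta=\Phi(\theta,x)$ with $\theta(0)=\bar\theta(0)$, $(\theta,x)\in\mathcal O$ and $|\theta-\bar\theta|\le\frac12$ on $[0,T)$.*

An interior point of a convex hull is interior to the hull of finitely many of its generators, and this persists under small perturbations. Hence $[0,T)$ splits into a locally finite sequence of compact intervals on which $\bar\theta$ is $C^1$. Each interval has a finite input set $X'$ and a radius $r<\frac12$ with the following property. Whenever $|\theta-\bar\theta(t)|\le r$, the pairs $(\theta,x)$ with $x\in X'$ lie in $\mathcal O$, and the hull of their velocities contains the ball of radius $r$ about $\dot{\bar\theta}(t)$.

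Put $\chi=\theta-\bar\theta$. At sampling times spaced by $\tau$, choose and hold an input with $\chi\cdot(\Phi-\dot{\bar\theta})\le-r|\chi|$. Expanding $|\chi|^2$ over one step shows that, for small $\tau$,

$$
|\chi(t+\tau)|\le\max\bigl(|\chi(t)|-r\tau/4,\;K\tau\bigr),
$$

where $K$ depends only on the interval. On an interval of length $\ell$, an initial error at most $r\min(1,\ell)/4$ therefore stays below $r$ and ends below $K\tau$. Choose each $\tau$ small enough for the next interval. This proves **P3**.

**The growing path.** Define

$$
\rho_0=2\max_{0\le k<n}\frac{S_k^3}{S_0\cdots S_{k-1}},\qquad s_{n-k}(\sigma)=S_k\,\sigma^{\gamma_k}\quad(\sigma\ge1).
$$

By Eqn (1) and **P2**, the hull of the forces at $\theta(s(\sigma))$ contains every $G$ with

$$
|G_i|\le\frac{2|W_i|}{\rho_0\sigma}. \tag{16}
$$

For tanh and logistic activations, **P1** permits the choice $S_k=\exp(K(k+1)^K)$, with $K\ge1$ depending only on $\omega$. The ratios defining $\rho_0$ then tend to zero as $k\to\infty$. In these two cases, take the maximum over all $k\ge0$, so that $\rho_0$ is independent of $n$.

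For $\rho\ge\rho_0$, let

$$
\bar\theta(t)=\theta(s(\sigma(t))),\qquad \sigma(t)=\min\bigl(\exp(\kappa t/(2\gamma_{n-1})),\,\rho/\rho_0\bigr).
$$

The force needed to follow this path is $G=(\dot{\bar\theta}+\kappa\bar\theta)/\lambda$. It satisfies $|G_i|\le\frac32|W_i|/\rho$, so it lies strictly inside the set in Eqn (16).

Add $\epsilon(-1)^{k+l}$ to every entry $(W_i)_{kl}$ of the path. The path is eventually constant, so compactness preserves both the interior condition and the positivity of the hidden outputs for small $\epsilon>0$. Now **P3** applies with $\mathcal O=\mathcal D$. The unperturbed path ends with $|W_i|\ge2(\rho/\rho_0)^{\gamma_{n-i}}$, and the solution stays within distance one of it.

**Excitation.** Once the path is constant, a single set $X'$ and radius $r$ serve for all later times. The Jacobians at the inputs of $X'$ span $\mathbb R^p$, because the hull of their forces has an interior point. They span uniformly nearby if $r$ is reduced. The tracking rule repairs any sufficiently small displacement within unit time. Between successive unit intervals, one may therefore insert a visit of fixed short duration to each input of $X'$. The resulting stream is PE.

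Combining this construction with the upper bound for $L=a=1$ and $a'=2$ gives the main result.

**Theorem (Sharpness of the Cascaded Bound).** *Let $g$ be tanh, logistic or softplus, let $n\ge2$ and $m_i=2(n-i)+1$, and let $f$ be a target as in Eqn (9). There is $\rho_0$ such that, for every $\rho\ge\rho_0$, some initial state and some piecewise constant PE stream with labels $f(x(t))$ give*

$$
(\rho/\rho_0)^{\gamma_{n-i}}\le\liminf_{t\to\infty}|\theta_i|\le\limsup_{t\to\infty}|\theta_i|\le(18\rho)^{\gamma_{n-i}}\qquad(1\le i\le n).
$$

*The pair $(\theta,x)$ stays in $\mathcal D$, where the Jacobian is sign-definite. The initial state is bounded independently of $\rho$. For tanh and logistic activations, $\rho_0$ depends only on $\omega$, and $|\theta(0)|\le\exp(n^{O(1)})$ for fixed $\omega$.*

#### Stable equilibria for fixed data

Weights of this size can also persist without further adaptation of the data. For a probability measure $\mu$ on inputs, the averaged law is the gradient flow, with gain $\lambda$, of

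$$
\mathcal R_\mu(\theta)=\tfrac12\int(f-F)^2\,d\mu+\frac{|\theta|^2}{2\rho}.
$$

Work at $\theta=\theta(s(\sigma))$. In this part, constants $K$ may depend on $n$, $g$ and $\omega$, but not on $\sigma$.

Eqns (13) and (14) give $|\partial_Vz_i|\le KN_n/M_i$ and $|U_i|\le Ks_iN_n/M_i$ on $X(s)$. Moreover, $\partial_V^2z_1=0$ and

$$
\partial_V^2z_i=2U_i[g'\odot\partial_Vz_{i-1}]+W_i\bigl[g''\odot(\partial_Vz_{i-1})^{\odot2}+g'\odot\partial_V^2z_{i-1}\bigr].
$$

Since $M_{i-1}=s_iM_i$ and $M_i\ge1$, it follows that

$$
M_i|\partial^2_Vz_i|\le K\bigl(N_n^2+M_{i-1}|\partial^2_Vz_{i-1}|\bigr).
$$

Hence $|\partial_V^2F|\le KN_n^2$ on $X(s)$.

By Eqn (15), the Jacobians on the compact set $X(s)\cap\{e=0\}$ span $\mathbb R^p$. Choose $p$ of them with the largest absolute determinant. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$. The uniform measure $\mu_0$ on the chosen inputs therefore satisfies

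$$
\int(\partial_VF)^2\,d\mu_0\ge\eta^2N_n^2/p^2 .
$$

By Eqn (16) and Carathéodory's theorem, some probability measure $\mu_1$ on at most $p+1$ inputs of $X(s)$ has mean force $\theta/(\rho_0\sigma)$. Put $\mu=(1-\epsilon)\mu_0+\epsilon\mu_1$ and $\rho=\rho_0\sigma/\epsilon$. Then $\nabla\mathcal R_\mu(\theta)=0$. Since $|e|\le3$ on $X(s)$,

$$
\partial_V^2\mathcal R_\mu\ge\bigl((1-\epsilon)\eta^2/p^2-3\epsilon K\bigr)N_n^2+|V|^2/\rho .
$$

This is positive for $V\ne0$ once $\epsilon$ is small, independently of $\sigma$. Setting $\rho_1=\rho_0/\epsilon$ gives the next theorem.

**Theorem (Large Local Minima).** *For the same networks and targets, there is $\rho_1=\rho_1(g,n,\omega)$ such that, for every $\rho\ge\rho_1$, some probability measure $\mu$ on at most $2p+1$ inputs gives $\mathcal R_\mu$ a nondegenerate local minimum with $|W_i|\ge(\rho/\rho_1)^{\gamma_{n-i}}$ for all $i$.*

The exponent is sharp, because every critical point obeys the cascaded upper bound. In contrast, $\mathcal R_\mu(0)\le\frac12$ shows that every global minimizer has $|\theta|\le\sqrt\rho$.

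### 3.3 General monotonic activations

The node-level analysis of [7] assumes only that activation slopes lie between two positive constants. It does not bound the defect $zg'-g$. Under that assumption, boundedness depends on the depth.

**At most three layers.** Let the slopes and the inputs be bounded. Eqns (3) and (4) give $\frac d{dt}|\theta_n|^2\le2\lambda(1-|e|)$, so

$$
\int_s^t|e|\,dt'\le t-s+\frac{|\theta_n(s)|^2}{2\lambda}. \tag{17}
$$

For $n=2$, one has $\frac d{dt}|\theta_1|\le-\kappa|\theta_1|+K\lambda|e||\theta_2|$. Together with Eqn (17), this gives boundedness.

For $n=3$, the sum $N=|\theta_1|+|\theta_2|$ satisfies

$$
\dot N\le-\kappa N+K\lambda|e||\theta_3|(1+N),
$$

where $K$ depends only on the architecture and the input bound. Gronwall's inequality and Eqn (17) give global existence. Eventually $|\theta_3|\le\sqrt\rho$, so they also give boundedness when $K\rho^{3/2}<1$.

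**An escaping network.** Let $n\ge3$ and omit the biases. Give the first $n-2$ layers width one and the identity activation. Give the next layer width two and the activation $g(z)=2z+\sin z$. Thus

$$
F=\mathbf c\cdot g(\mathbf a\,w_{n-2}\cdots w_1x),\qquad \mathbf a,\mathbf c\in\mathbb R^2,\quad x\in[1,2].
$$

Put $\varphi(\psi)=2\sin\psi-\sin2\psi$. The teacher with $w_i=1$, $\mathbf a=(2,4)$ and $\mathbf c=(2,-1)/3$ produces $f(x)=\varphi(2x)/3$. This function is bounded by one and changes sign at $x=\pi/2$.

Since $w_i\partial_{w_i}F=\mathbf a\cdot\nabla_{\mathbf a}F$, Eqn (3) preserves the relations $w_i=|\mathbf a|$ while $\mathbf a\neq0$. Restrict the dynamics to this set, with state $(\mathbf a,\mathbf c)$. Consider the states

$$
\mathbf a=\alpha(1,2),\qquad\mathbf c=\beta(2,-1),
$$

and write $R=(\sqrt5\,\alpha)^{n-2}$ and $\psi=\alpha Rx$. At these states $F=\beta\varphi(\psi)$. Represent a force $(G_{\mathbf a},G_{\mathbf c})$ by the four coordinates

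$$
\Bigl(\frac{G_{\mathbf a}}{\beta R},\ (2,-1)\cdot G_{\mathbf c},\ \frac{(1,2)\cdot G_{\mathbf c}}{10\alpha R}\Bigr).
$$

Direct differentiation shows that the force of the input $x$ is

$$
f(x)\bigl(2x(2+\cos\psi),\,-x(2+\cos2\psi),\,\varphi(\psi),\,x\bigr)+O(\beta+1/\alpha). \tag{18}
$$

**Spanning.** Regard $x\in[1,2]$ and $\psi\in[\pi/4,\pi/2]$ as independent variables in the leading term. Suppose a linear form is nonnegative on all these vectors. Because $f$ changes sign, the form annihilates the vector in parentheses at $x=\pi/2$, for every $\psi$. The functions $1,\cos\psi,\cos2\psi,\varphi(\psi)$ are linearly independent, so the form is zero. Hence the origin is interior to the hull of finitely many of these vectors.

Any phase $\psi$ modulo $2\pi$ can be obtained by moving $x$ by at most $2\pi/(\alpha R)$. There are therefore $\epsilon,\alpha_0,\beta_0>0$ such that the hull of the actual forces contains the ball of radius $3\epsilon$ whenever $\alpha\ge\alpha_0$ and $0<\beta\le\beta_0$.

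At the inputs used, $\nabla_{\mathbf a}F$ has signs $(+,-)$ and $\nabla_{\mathbf c}F$ has signs $(+,+)$. Each $\partial_{w_i}F$ is a positive multiple of $\cos\psi-\cos2\psi>0$. Let $\mathcal O$ be the open set on which these signs hold.

**Escape.** Fix $\beta=\min(\beta_0,\epsilon\rho/5)$, and let $\alpha$ solve

$$
\dot\alpha=-\kappa\alpha+\epsilon\lambda\beta(\sqrt5\,\alpha)^{n-2},\qquad\alpha(0)\ge\alpha_0 .
$$

The force needed to follow this path has coordinates $(\epsilon,2\epsilon,5\beta/\rho,0)$, whose norm is less than $3\epsilon$. For $n=3$ and large $\rho$, $\alpha$ grows exponentially. For $n\ge4$, any $\rho>0$ and large $\alpha(0)$, it increases to infinity in finite time. In both cases **P3** supplies a stream that follows the path.

**Theorem (Critical Depth of Active Damping).** *Consider activations with bounded slopes and streams with bounded inputs.*

1. *For $n=2$, every solution of Eqn (2) is bounded.*
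2. *For $n=3$, every solution is global, and it is bounded if $\rho$ is sufficiently small. For a suitable network and all sufficiently large $\rho$, some solution grows exponentially.*
3. *For each $n\ge4$, there is a network such that, for every $\lambda,\kappa>0$, some solution escapes to infinity in finite time.*

*The examples have no biases, analytic activations with slopes in $[1,3]$, inputs in $[1,2]$, and labels from a fixed teacher of the same architecture. Their Jacobians are sign-definite along the trajectory.*

In the third case, the switching times of the input accumulate at the escape time.

## 4 Conclusion

This paper determines the worst-case confinement that active damping provides. For the standard smooth activations, damping alone bounds every trajectory. The layers share one learning law, but they do not share one bound: the exponent of $\rho$ is multiplied by $3/2$ at each step towards the input. Monotonic activations, sign-definite Jacobians, exact labels and persistent excitation do not lower these exponents. Without a bound on $zg'-g$, damping can fail at depth three and cannot prevent finite escape from depth four onwards.

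The results concern continuous time, scalar outputs and gains common to all layers. The extremal streams require very precise inputs, and their excitation constants depend on $\rho$ and $n$. They limit what can be certified and do not describe typical data. Depth-independent constants have not been proved for softplus or for the local minima. It also remains open to find the sharp exponent under a prescribed excitation level, or for tanh networks of bounded width.
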